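# Short Proofs of the Regret Bound for Self-Organizing Tree Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ozkan, Vanli and Kozat showed that their randomized classifier on a self-organizing tree of depth $D$ has average regret $O(\sqrt{2^D/T})$ against every pruning after $T$ rounds, at a cost of $O(Dp)$ per $p$-dimensional instance. We prove this, for the same algorithm, from two inequalities for the number stored at the root. The proof uses no mixture over prunings and no regret bound at individual nodes. The theorem is claimed for an unknown horizon, although its published proof tunes the learning rate to $T$. We close this gap with one extra pass over the visited path and no restarts. We also give a parameter-free choice of weights for which the same guarantee follows from expanding a square and applying the Cauchy–Schwarz inequality.**

***Index Terms*—Online learning, classification, tree, pruning, regret, unknown horizon.**

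## I. Introduction

A sequential classifier can describe a complicated decision boundary by dividing the feature space with a tree and training a simple model in each region. The appropriate resolution is rarely known in advance, so one would like to perform nearly as well as the best pruning of the tree. Theorem 1 of Ozkan, Vanli and Kozat [1] gives such a guarantee for their algorithm ATNC.Rnd, in which the regions themselves move during learning.

The proof in [1] analyzes an inefficient algorithm that weights every pruning. It then appeals to coding identities, quoted or left to the reader, to conclude that ATNC.Rnd makes the same random decisions. We analyze ATNC.Rnd directly. Expanding its recursion along the visited path bounds the root value from above, and expanding it along a pruning bounds the root value from below. Comparing the two bounds proves the theorem.

### A. Related Work

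We know of three routes to bounds of this kind.

The first is that of Helmbold and Schapire [3], based on context tree weighting [2] and followed in [1] and [4]. It needs a prior on prunings, the exponential weights bound [5], and a proof that the recursion computes the required sums over prunings.

The second places a learner at every node. Takimoto, Maruoka and Vovk [6] aggregate two experts per node, pass pseudo-predictions upward, combine the local loss bounds by induction, and convert the pseudo-prediction at the root into a prediction. Mattern [7] gives a decomposition for general local learners. We regard [6] as the simplest earlier argument and the closest to ours, and it already avoids the mixture. We also remove the local learners, their loss bounds and the conversion, and we have no auxiliary algorithm to identify with ATNC.Rnd. Our constant-rate proof is thus a distillation of [3] and [6], and its potential function is theirs.

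The third route treats parts of the tree as sleeping experts [8]. Combined with AdaNormalHedge, it needs no tuning and adapts to the size of the pruning [9], [10]. It uses different weights from [1] and rests on a considerably longer analysis of the expert algorithm.

An unknown horizon is usually handled by restarts [5] or by a decreasing learning rate. The concavity argument that we use for a decreasing rate is standard [11], [12]. On a tree, however, a new rate changes the recursion at every node. We show that recomputing the visited path is enough.

Our parameter-free weights combine sleeping experts [8] with regret matching [13], [14], truncated at zero as in [15]. Quadratic potentials for experts that are only sometimes active appear in [16] and [17], and expert-dependent scale factors appear in [18]. Our addition is the factor $2^d$ at depth $d$, which lets Kraft's equality handle all prunings at once. We are not aware of an earlier use of this choice or of the path-only change of rate.

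### B. Summary of Contributions

1) We prove Theorem 1 of [1], with its algorithm and learning rate unchanged, from two elementary inequalities.
2) We obtain the bound for all $T$ in a single run, still with $O(Dp)$ operations in every round.
3) We give a second version of the classifier whose weights have no learning rate and whose analysis is shorter still.

Section II fixes the setting, Section III proves the theorem, Section IV treats the second version, and Section V concludes. No result from the cited works is used in the proofs.

## II. Problem Description

Feature vectors $\boldsymbol{x}_t\in\mathbb{R}^p$ and labels $y_t\in\{-1,1\}$ arrive in rounds $t=1,2,\ldots$ and are arbitrary. In round $t$, the classifier sees $\boldsymbol{x}_t$, outputs $f_t\in\{-1,1\}$, and then sees $y_t$.

### A. The Self-Organizing Tree

The nodes are the binary strings $n$ of length $|n|\le D$, where $D\ge1$. The root is the empty string $\lambda$, and the children of $n$ are $n0$ and $n1$. Every node holds a perceptron, and every inner node holds a separating hyperplane.

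In round $t$, the separators send $\boldsymbol{x}_t$ down a path $\lambda=n_0,n_1,\ldots,n_D$. Each visited node $n$ produces an output $f_{t,n}\in\{-1,1\}$. In [1], this is the perceptron's label, kept with probability equal to the product of the sigmoid branch probabilities leading to $n$, and reversed otherwise. The classifier draws one visited node, with probabilities $w_{t,n}$, and repeats its output. Once $y_t$ is known, the visited perceptrons and separators are updated.

### B. Base Classifiers and Regret

A visited node suffers the loss $\ell_{t,n}=\mathbb{1}_{\{f_{t,n}\ne y_t\}}$. Let $L_{T,n}$ be its total loss over the rounds $t\le T$ in which it is visited.

A *pruning* $C$ is a subtree that contains the root and keeps either both children or neither child of each of its nodes. Its leaf set $\mathcal{L}(C)$ meets every path exactly once. The corresponding base classifier repeats the output of the visited leaf. Its loss and the regret against it are

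$$
L_T^{C}=\sum_{n\in\mathcal{L}(C)}L_{T,n},\qquad
R_T(C)=\frac1T\left(\sum_{t=1}^T\mathbb{1}_{\{f_t\ne y_t\}}-L_T^{C}\right). \tag{1}
$$

Given the past and the current node outputs, the classifier errs with probability $\bar\ell_t=\sum_{d=0}^D w_{t,n_d}\ell_{t,n_d}$. Hence

$$
E[R_T(C)]=\frac{E[G_T(C)]}{T},\qquad\text{where}\quad G_T(C)=\sum_{t=1}^T\bar\ell_t-L_T^{C}. \tag{2}
$$

We bound $G_T(C)$ for *every* sequence of paths and node losses in $[0,1]$. The motion of the separators, including its dependence on earlier random draws, therefore needs no separate treatment.

## III. The Adaptive Tree-Based Classifier

**Theorem 1:** *For arbitrary sequences $\{\boldsymbol{x}_t\}_{t\ge1}$ and $\{y_t\}_{t\ge1}$ and every $T\ge1$, ATNC.Rnd (Algorithm 1) satisfies*

$$
\max_C E[R_T(C)]\le 2\sqrt{\frac{2^D}{T}} \tag{3}
$$

*with $O(Dp)$ operations per round, under either of the following learning rates:*

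*(a) the constant rate $b=\sqrt{2^D/T}$ chosen in [1];*

*(b) the rate $b_t=\sqrt{2^D/t}$ in round $t$, which does not depend on $T$.*

*Proof of Theorem 1:* We recall the algorithm, prove (a) and (b) in turn, and then count operations.

### A. Definition of the Algorithm

Each node keeps its current total loss $L_n$ and the value

$$
M_n=\begin{cases}e^{-bL_n}, & |n|=D,\\[2pt] \tfrac12 e^{-bL_n}+\tfrac12M_{n0}M_{n1}, & |n|<D.\end{cases} \tag{4}
$$

Initially, $L_n=0$ and $M_n=1$ everywhere. With $n_i'$ denoting the sibling of $n_i$, the weights are

$$
w_{t,n_d}=\frac{\kappa_d\,e^{-bL_{n_d}}}{M_\lambda},\qquad
\kappa_d=2^{-\min\{d+1,D\}}\prod_{i=1}^d M_{n_i'}, \tag{5}
$$

evaluated before $y_t$ is revealed. These are formulas (11)–(13) of [1], and we use them only as definitions. We also write $V_n=-\frac1b\ln M_n$.

> **Algorithm 1: ATNC.Rnd.** In each round $t$:
>
> 1. Route $\boldsymbol{x}_t$ to obtain $n_0,\ldots,n_D$ and their outputs.
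> 2. *In case (b) only:* set $b\leftarrow b_t$, keeping every $V_n$ fixed, and then recompute (4) at $n_D,\ldots,n_0$.
> 3. Draw a visited node according to (5) and repeat its output.
> 4. Receive $y_t$, add $\ell_{t,n}$ to $L_n$ at each visited node, and recompute (4) at $n_D,\ldots,n_0$.
> 5. Update the visited perceptrons and separators as in [1].

### B. The Regret Bound

*Expansion along the path.* Substituting (4) into itself at $n_0,n_1,\ldots,n_D$ gives

$$
M_\lambda=\sum_{d=0}^D\kappa_d\,e^{-bL_{n_d}}.
$$

In particular, the weights (5) sum to one. The coefficients $\kappa_d$ involve only nodes off the path, so step 4 leaves them unchanged. That step therefore multiplies $M_\lambda$ by

$$
\sum_{d=0}^D w_{t,n_d}\,e^{-b\ell_{t,n_d}}\le 1-b\bar\ell_t+\frac{b^2}{2}\le e^{-b(\bar\ell_t-b/2)}, \tag{6}
$$

where we used $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and then $1+z\le e^z$.

*Expansion along a pruning.* After round $T$, expand $M_\lambda$ by (4), keeping only the product term at the inner nodes of $C$ and only the exponential term at its leaves. Each of the $2^D-1$ nodes of depth less than $D$ contributes at most one factor $\frac12$, so

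$$
M_\lambda\ge 2^{-2^D}e^{-bL_T^C}. \tag{7}
$$

Thus $V_\lambda$ starts at zero, gains at least $\bar\ell_t-b/2$ in round $t$, and ends at no more than $L_T^C+2^D(\ln2)/b$. Consequently,

$$
G_T(C)\le\frac{2^D\ln2}{b}+\frac{bT}{2}.
$$

For $b=\sqrt{2^D/T}$, the right side is $(\ln2+\frac12)\sqrt{2^DT}$. By (2), this gives (3) in case (a).

### C. The Unknown Horizon

In case (b), the nodes store $V_n$, and $M_n$ stands for $e^{-bV_n}$ at the current rate. We claim that after each step of the algorithm, $M_n=e^{-bL_n}$ at depth $D$ and

$$
M_n\ge\tfrac12e^{-bL_n}+\tfrac12M_{n0}M_{n1}\qquad\text{for } |n|<D. \tag{8}
$$

This holds initially. Lowering the rate raises every $M_n$ and every $e^{-bL_n}$ to the power $\alpha=b_t/b_{t-1}\le1$. This preserves the claim because $\left(\frac{u+v}{2}\right)^\alpha\ge\frac{u^\alpha+v^\alpha}{2}$ for $u,v>0$. The recomputations in steps 2 and 4 restore equality on the path. They do not affect the claim at any other node, since that node's children are also off the path.

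By (8) and induction from $n_D$ upward, the recomputation in step 2 can only lower each $M_{n_d}$. Hence step 2 never lowers $V_\lambda$.

Now (6) needed equality in (4) only on the path, and (7) needed only the claim just proved. So $V_\lambda$ again starts at zero, gains at least $\bar\ell_t-b_t/2$ in round $t$, and ends at no more than $L_T^C+2^D(\ln2)/b_T$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,

$$
G_T(C)\le\frac{2^D\ln2}{b_T}+\frac12\sum_{t=1}^Tb_t\le(\ln2+1)\sqrt{2^DT}.
$$

This gives (3) in case (b).

### D. Computational Complexity

As in [1], arithmetic operations and elementary functions have unit cost. Step 1 requires $O(D)$ inner products in $\mathbb{R}^p$ and a running product of branch probabilities. Steps 2–4 require $O(D)$ scalar operations, since the $\kappa_d$ are running products and changing $b$ rewrites no stored value.

Step 5 adds a scalar multiple of $\boldsymbol{x}_t$ to each visited perceptron and separator. For a separator, this scalar is, up to sign, the product of a step size, the error $y_t-f_t$, a branch probability and a tail sum of the node outputs along the path. One upward pass gives all these sums. The total is $O(Dp)$ per round. $\square$

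*Remark 1:* With arbitrary node classifiers and separators, which [1] permits, no fixed $b>0$ works for all $T$. Let $D=1$ and send every instance to node $0$. Let the root always output $1$ and node $0$ always output $-1$, and let the labels alternate. In each pair of rounds, each pruning errs once, while the classifier makes $\frac12+(1+e^{-b})^{-1}$ errors in expectation. Hence $E[R_T(C)]=\frac14\tanh(b/2)$ for every even $T$. The rate must therefore depend on the horizon, as in (a), or vary during the run, as in (b).

## IV. A Parameter-Free Version

Theorem 1 concerns the particular weights of [1]. If the weights may be chosen freely, both the recursion and its learning rate can be dropped.

Keep steps 1 and 5 of Algorithm 1. Let each node hold one number $Q_n$, initially zero. Draw $n_d$ with probability proportional to $2^dQ_{n_d}$, or uniformly if all these numbers vanish, and repeat its output. After seeing $y_t$, set

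$$
Q_n\leftarrow\max\{0,\;Q_n+\bar\ell_t-\ell_{t,n}\} \tag{9}
$$

at each visited node. The cost remains $O(Dp)$ per round.

**Theorem 2:** *For arbitrary data sequences and all $T\ge1$, this classifier satisfies*

$$
\max_C E[R_T(C)]\le\sqrt{\frac{2^{D+1}}{T}}.
$$

*Proof of Theorem 2:* Let $\Phi=\sum_n2^{|n|}Q_n^2$. By (9), round $t$ increases $\Phi$ by at most

$$
2\sum_{d=0}^D2^dQ_{n_d}(\bar\ell_t-\ell_{t,n_d})+\sum_{d=0}^D2^d(\bar\ell_t-\ell_{t,n_d})^2,
$$

with $Q_{n_d}$ taken before the update. The first sum is zero, because its coefficients $2^dQ_{n_d}$ are a common multiple of the weights defining $\bar\ell_t$. The second is less than $2^{D+1}$. Hence $\Phi\le2^{D+1}T$ after round $T$.

Also by (9), $Q_n$ is at least the sum of $\bar\ell_t-\ell_{t,n}$ over the visits to $n$. Every round visits exactly one leaf of $C$, so the Cauchy–Schwarz inequality gives

$$
G_T(C)\le\sum_{n\in\mathcal{L}(C)}Q_n\le\Bigg(\Phi\sum_{n\in\mathcal{L}(C)}2^{-|n|}\Bigg)^{1/2}=\sqrt\Phi\le\sqrt{2^{D+1}T}.
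$$

The equality is Kraft's: a uniformly random path visits $n$ with probability $2^{-|n|}$ and meets $\mathcal{L}(C)$ exactly once. The theorem follows from (2). $\square$

*Remark 2:* Our bounds on $G_T(C)$ hold for every realization, so both theorems remain true with the maximum inside the expectation. Moreover, $\bar\ell_t=\frac12\left|y_t-\sum_d w_{t,n_d}f_{t,n_d}\right|$. The same bounds therefore apply, under this absolute loss, to the averaged output called ATNC.Avg in [1].

## V. Conclusion

The guarantee of [1] follows from expanding one recursion in two ways, once along the visited path and once along the competing pruning. The second expansion needs the recursion only as an inequality. This allows values off the path to be out of date, and so removes the dependence on the horizon with the same $O(Dp)$ cost. When the weights may be changed, regret matching with the factor $2^d$ at depth $d$ gives the same guarantee without a learning rate.
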